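# Weakly Correlated Inputs, Threshold Weights, and the Maximal Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

Every $n$-variable boolean function $f$ is known to be a threshold function of $O(n)$ input functions whose correlations with $f$ are zero or the least positive value, $2^{-(n-1)}$. We ask how many inputs such a gate needs. The answer is governed by $D(s)$, the largest determinant of a 0/1 matrix of order $s$.

We show that: (1) the least number of inputs is within $O(\log n)$ of the least $s$ with $D(s)\ge 2^{n-1}$, and hence equals $(2+o(1))n/\log_2 n$; (2) some 0/1 matrix of order $s+O(\log s)$ has determinant $\pm1$ and an inverse entry of magnitude at least $D(s)$; (3) the largest integer weight needed by an $S$-input threshold gate is within a factor $S^{O(\log S)}$ of $D(S-1)$, and hence equals $S^{S/2}2^{-S+o(S)}$; and (4) every integer of magnitude up to $D(s)s^{-O(\log s)}$ is the determinant of a 0/1 matrix of order $s$. The third result closes the exponential gap left by Håstad and by Alon and Vu for general $S$. The fourth extends a range of order $2^s/s$.

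## 1 Introduction

A threshold gate with $S$ inputs forms a weighted sum of $S$ signs and reports whether the sum is positive or negative. Inside a circuit, the inputs and the output are functions of the same $n$ variables, so one can measure their correlations. The *method of correlations* argues that a gate needs many inputs if its output is weakly correlated with each of them. The number of inputs is at least inversely proportional to the largest correlation when the weights are small integers [6], and also when the input functions are orthogonal [13].

Roychowdhury, Siu, Orlitsky and Kailath [13] showed that this fails without such assumptions. For even $n$, they wrote any $f$ as a threshold function of $3n$ functions. One has correlation $2^{-(n-1)}$ with $f$ and all the others have correlation zero. A second construction uses $2n$ functions, two of which have correlation $2^{-(n-1)}$. The correlations in the first construction cannot be lowered, but the number of inputs might be. We know of no study of how far it can fall.

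In this paper we determine that number, to within an additive $O(\log n)$, in terms of Hadamard's maximal determinant problem. This precision requires 0/1 matrices that are almost as ill-conditioned as Cramer's rule permits, in every order. The constructions of Håstad [8] and of Alon and Vu [1] use the characters of the boolean cube, and for general orders their bounds lose an exponential factor. We start instead from an arbitrary matrix of maximal determinant and perturb it at random. This gives: (1) the least fan-in for a given exponentially small correlation; (2) nearly extremal ill-conditioned matrices; (3) nearly exact bounds on the weights of threshold gates; and (4) a long interval of values of 0/1 determinants.

Section 2 collects the definitions and known facts. Section 3 states the results and compares them with earlier work, and Section 4 proves them.

## 2 Definitions and Background

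We regard a boolean function $f:\{-1,1\}^n\to\{-1,1\}$ as a vector with $2^n$ components. It is a *threshold function* of boolean functions $f_1,\dots,f_S$ if $f=\operatorname{sgn}(\sum_i w_if_i)$ for some real weights, with no component of the sum equal to zero. We write $\log$ for $\log_2$. All implied constants are absolute.

**Definition 1** The *correlation* of $f$ and $g$ is $C_{fg}=f^Tg/2^n$. For given input functions, $\hat C=\max_i|C_{ff_i}|$.

**Definition 2** $D(s)$ is the largest absolute value of the determinant of a 0/1 matrix of order $s$, with $D(0)=1$. The least $s$ with $D(s)\ge2^{k-1}$ is denoted $\sigma(k)$.

There is a standard correspondence between 0/1 and $\pm1$ matrices. For a 0/1 matrix $G$ of order $s$, put
$$Q(G)=\begin{pmatrix}2G-\mathbf 1\mathbf 1^T&-\mathbf 1\\ \mathbf 1^T&1\end{pmatrix}.$$
Adding the last row to the others shows that
$$\det Q(G)=2^s\det G,\qquad Q(G)\begin{pmatrix}z\\-\mathbf 1^Tz\end{pmatrix}=\begin{pmatrix}2Gz\\0\end{pmatrix}.\tag{1}$$
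Every $\pm1$ matrix of order $s+1$ takes the form $Q(G)$ after some rows and columns are negated, the choice depending only on its last row and column. So the largest determinant of such a matrix is $2^sD(s)$.

The function $D$ is nondecreasing, and
$$\sqrt{(s+1)/8}\;D(s)\le D(s+1)\le(s+1)D(s).\tag{2}$$
The upper bound is expansion along a row. The lower bound is a bordering argument (cf. [4]). Let $H$ be an extremal $\pm1$ matrix of order $s+1$. Each row of $H^{-1}$ has length at least $(s+1)^{-1/2}$. Khintchine's inequality, $\mathbb E|b^Ty|\ge\|b\|_2/\sqrt2$ for a random sign vector $y$ [15], gives a sign vector with $\|H^{-1}y\|_1\ge\sqrt{(s+1)/2}$. Bordering $H$ with the column $y$ and a suitable row of signs multiplies its determinant by $1+\|H^{-1}y\|_1$.

Finally,
$$2^sD(s)=(s+1)^{(s+1)/2}e^{-\gamma(s)},\qquad 0\le\gamma(s)=O(s^{0.53}).\tag{3}$$
That $\gamma\ge0$ is Hadamard's inequality. For the other bound, Hadamard matrices of order $2(q+1)$ exist for every odd prime $q$ [12], and $[x-x^{0.525},x]$ contains a prime for all large $x$ [3]. Now use the monotonicity of $D$.

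## 3 Summary of Results

Our first theorem answers the question of the introduction when $k=n$.

**Fan-in Theorem** *Let $k$ be sufficiently large, let $n\ge k$, and let $f$ be any $n$-variable boolean function.*

1. *If $f$ is a threshold function of $S$ input functions with $\hat C\le2^{-(k-1)}$, then $S\ge\sigma(k)-2$. If in addition only one of the correlations $C_{ff_i}$ is nonzero, then $S\ge\sigma(k)+1$.*
2. *The function $f$ is a linear combination, and hence a threshold function, of $S\le\sigma(k)+O(\log k)$ boolean functions with*
$$C_{ff_1}=\dots=C_{ff_{S-1}}=0,\qquad C_{ff_S}=2^{-(k-1)}.$$

By (2) and (3), the least number $S$ of inputs for $k=n$ satisfies
$$\frac S2\log\frac S4=n+O(n^{0.53}).$$
Thus the $3n$ inputs of [13] can be reduced to $(2+o(1))n/\log n$, and no further. Part 1 follows from classical arguments [6, 9]. Part 2 rests on the next theorem.

**Ill-conditioning Theorem** *For every $s\ge2$ there is a 0/1 matrix of order at most $s+O(\log s)$ whose determinant is $\pm1$ and whose inverse has an entry of magnitude at least $D(s)$.*

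Let $\chi(s)$ be the largest magnitude of an entry in the inverse of a 0/1 matrix of order $s$. Its study goes back to Graham and Sloane [5]. Cramer's rule gives $\chi(s)\le D(s-1)=s^{s/2}2^{-s+o(s)}$. Alon and Vu [1] proved $\chi(s)\ge s^{s/2}2^{-2s-o(s)}$ for general $s$, with $2^{-s-o(s)}$ as the last factor when $s$ is a power of two. Our theorem and (2) give $\chi(s)\ge D(s)s^{-O(\log s)}$ for all $s$. Using the general bound of [1] in its place would leave an uncertainty of order $n/\log^2n$ in the Fan-in Theorem.

Next, let $W(S)$ be the least integer such that every threshold function of $S$ variables can be realized with integer weights of magnitude at most $W(S)$.

**Corollary 1** *For all $S\ge2$,*
$$D(S-1)\,S^{-O(\log S)}\le W(S)\le D(S-1).$$
*Hence $\log W(S)=\frac S2\log S-S+O(S^{0.53})$. The error term is $O(\log^2S)$ whenever a Hadamard matrix of order $S$ exists.*

The upper bound goes back to Muroga, Toda and Takasu [9]. Håstad [8] matched it to within $\exp(O(S^{\log(3/2)}))$ when $S$ is a power of two. For general $S$, the best earlier lower bound we know of is $S^{S/2}2^{-2S-o(S)}$ [1]. Corollary 1 reduces the gap to a quasi-polynomial factor in both cases.

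**Corollary 2** *There is a constant $c_0$ such that, for $s\ge2$, every integer of magnitude at most $D(s)s^{-c_0\log s}$ is the determinant of a 0/1 matrix of order $s$.*

The longest such interval we know of in earlier work has length $\Omega(2^s/s)$ and is due to Shah [14]. Corollary 2 determines both the first missing determinant and the number of distinct determinants to within a factor $s^{O(\log s)}$ of $D(s)$. Each is $s^{s/2}2^{-s+o(s)}$.

The idea behind the Ill-conditioning Theorem is geometric. Suppose a basis of the integer lattice has all but one of its vectors spanning a volume $\Delta$. Then the last vector is at distance $1/\Delta$ from their span. The rows of an extremal matrix span a large volume, but they may have many dependencies modulo a prime, and then they cannot be part of a lattice basis. We remove these dependencies by changing $O(\log s)$ random entries per row and appending a constant number of columns. This costs little volume. We then complete the basis with a constant number of short integer vectors and write those in binary.

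## 4 Proofs

### 4.1 Independence modulo every prime

Call a random 0/1 vector *$\varepsilon$-random*, where $0<\varepsilon\le1/2$, if its entries are independent and each takes both values with probability at least $\varepsilon$. The first lemma uses the Fourier method of Halász [7].

**Lemma 1** *Let $p$ be prime and let $V\subseteq\mathbb F_p^m$ be a subspace of dimension $\ell\ge1$. Suppose each nonzero vector of $V$ has at least $d\ge1$ nonzero entries. If $x$ is $\varepsilon$-random, then*

(a) $\Pr(x\perp V)\le\exp\big(-\tfrac14\min\{\varepsilon\max(d,\ell),\ \ell\}\big)$;

(b) $\Pr(x\perp V)\le1/p+(\varepsilon d)^{-1/2}$.

*Proof.* Put $L=\lceil d/\ell\rceil$. Deleting fewer than $d$ coordinates is injective on $V$. So we can successively choose disjoint sets $T_1,\dots,T_L$ of $\ell$ coordinates such that $V$ projects bijectively onto each $\mathbb F_p^{T_j}$.

If $\Pr(x_i=1)=\alpha$, then
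$$|\mathbb E\,e^{2\pi\mathrm iax_i/p}|^2=1-4\alpha(1-\alpha)\sin^2(\pi a/p)\le e^{-2\varepsilon\sin^2(\pi a/p)}.$$
Take $y$ uniform in $V$. Character orthogonality and Hölder's inequality give
$$\Pr(x\perp V)=\mathbb E_y\mathbb E_x\,e^{2\pi\mathrm i\,y^Tx/p}\le\mathbb E_y\prod_{j=1}^L\prod_{i\in T_j}e^{-\varepsilon\sin^2(\pi y_i/p)}\le\varphi^\ell,$$
where $\varphi=\frac1p\sum_{a\in\mathbb F_p}e^{-\varepsilon L\sin^2(\pi a/p)}$.

The mean of $\sin^2(\pi a/p)$ is $1/2$, and $e^{-z}\le1-z/2$ on $[0,1]$. Hence $\varphi\le1-\min(\varepsilon L,1)/4$. Since $L\ell\ge\max(d,\ell)$, this proves (a).

For (b), replace $V$ by a line in $V$, so that $L\ge d$. Since $|\sin\pi\theta|\ge2|\theta|$ for $|\theta|\le1/2$,
$$\varphi\le\frac1p+\int_{\mathbb R}e^{-4\varepsilon d\theta^2}\,d\theta\le\frac1p+(\varepsilon d)^{-1/2}.\qquad\square$$

For matrices with identically distributed entries, results like the next lemma were proved by Nguyen and Paquette [10] and by Nguyen and Wood [11]. We borrow from that work the device of following only the large primes that divide an already exposed minor. Here, however, most columns are sparse perturbations of an arbitrary fixed matrix.

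**Lemma 2** *There are positive integer constants $K$ and $r$ with the following property. For large $m$, put $\varepsilon=K(\ln m)/m$ and $t=\lceil K\ln m\rceil$. Let $M$ have independent columns $x_1,\dots,x_{m+r}\in\{0,1\}^m$, the first $m-t$ being $\varepsilon$-random and the rest uniform. Then, with probability at least $0.9-o(1)$, the matrix $M$ has rank $m$ modulo every prime.*

*Proof.* Let $V_j(p)$ be the space of vectors in $\mathbb F_p^m$ orthogonal to $x_1,\dots,x_j$. Every minor of $M$ has magnitude at most $m^m$, so a nonzero minor has fewer than $m^2$ prime divisors. Fix a prime $P>m^m$. Ranks of submatrices modulo $P$ equal their rational ranks. Fix also an ordering of the minors.

Choose a constant $0<c\le1/8$ such that $\binom mu\binom m{2u}\le e^{m/32}$ for all $u\le cm$. Put $K=\lceil128/c\rceil$ and $h=\lceil m/2\rceil$.

*Step 1: there are no sparse dependencies.* Let $\mathcal G$ be the event that, for every prime $p$, each nonzero vector of $V_h(p)$ has more than $cm$ nonzero entries. We show that $\Pr(\mathcal G)=1-o(1)$.

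Suppose $\mathcal G$ fails at $p$, and take $p=P$ if it fails there. Choose a minimal set $U$ of $u\le cm$ rows that are dependent modulo $p$ on the first $h$ columns. Their dependencies form a line, spanned by a vector $y$ with support $U$.

Choose a set $J$ of $2u$ of these columns containing

- $u-1$ columns on which $U$ has rank $u-1$ modulo $p$, and
- if $p\ne P$, also $u$ columns on which $U$ has a nonzero integer minor.

The latter columns exist because, in that case, $\mathcal G$ does not fail at $P$.

Now fix $U$ and $J$ and expose the columns in $J$. The prime $p$ is either $P$ or a divisor of the first nonzero $u\times u$ minor on $U\times J$. This leaves at most $m^2$ candidates, and each determines $y$ up to a scalar. At least $m/4$ of the first $h$ columns remain unexposed. By Lemma 1(a), each is orthogonal to $y$ with probability at most $e^{-\min(\varepsilon u,1)/4}$. Therefore
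$$\Pr(\mathcal G\text{ fails})\le\sum_{1\le u\le cm}\binom mu\binom m{2u}m^2e^{-\min(Ku\ln m,\ m)/16}.$$
Each term is at most $\max(m^{2-5u},\,m^2e^{-m/32})$, so the sum is $o(1)$.

*Step 2: one prime.* Call column $j$ a *stall* for $p$ if $V_j(p)=V_{j-1}(p)\ne0$. If $p$ has at most $r$ stalls, then $V_{m+r}(p)=0$, as required.

Condition on the first $j-1$ columns and put $\ell=\dim V_{j-1}(p)$. When $j>h$, assume $\mathcal G$, which depends only on the first $h$ columns. Lemma 1 bounds the probability of a stall as follows.

- If $j\le h$, then $\ell\ge m/2$, and the probability is at most $e^{-\varepsilon m/8}\le m^{-10}$.
- If $h<j\le m-t$, then $\ell>t$, and it is at most $e^{-\min(\varepsilon cm,\,t)/4}\le m^{-10}$.
- If $j>m-t$, it is at most $e^{-\ell/8}$. For large $m$ it is also at most $1/p+(2/(cm))^{1/2}\le\min(p,m)^{-1/3}$. So it is at most the geometric mean
$$q_\ell=\min(p,m)^{-1/6}e^{-\ell/16}.$$

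Fix $j_0$, and let $p$ be any prime determined by the first $j_0$ columns. Consider the uniform columns after column $j_0$. The stalls at any one dimension are consecutive. So, given $\mathcal G$, the probability of at least $a_\ell$ stalls at dimension $\ell$ for every $\ell$ is at most $\prod_\ell q_\ell^{a_\ell}$. Sum over the sequences with $\sum a_\ell=R$, and add the probability of a stall among the other columns. This gives
$$\Pr(\mathcal G\text{ holds and }p\text{ has at least }R\text{ stalls after }j_0)\le m^{-9}+\kappa\min(p,m)^{-R/6},\tag{4}$$
where $\kappa=\prod_{\ell\ge1}(1-e^{-\ell/16})^{-1}<\infty$.

*Step 3: all primes.* Choose a constant integer $R\ge30$ with $\kappa\sum_pp^{-R/6}\le0.1$, and put $r=2R$. Apply (4) with $j_0=0$ to $P$ and to every prime $p\le m$. Outside an event of probability $0.1+o(1)$, each of these primes has fewer than $R$ stalls.

For each $j_0\le m+r$, list the primes above $m$ that divide the first nonzero minor of largest order in the first $j_0$ columns, if there is such a minor. Apply (4) to each position in each list. Outside an event of probability $o(1)+2m^3(m^{-9}+\kappa m^{-5})=o(1)$, every listed prime has fewer than $R$ stalls after the corresponding $j_0$.

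Now take any prime $p>m$. If $\dim V_j(p)=\dim V_j(P)$ for all $j$, then $p$ has the same stalls as $P$. Otherwise let $j_0$ be the first index at which the dimensions differ. The first $j_0$ columns then have smaller rank modulo $p$ than over the rationals, so $p$ is on the list for $j_0$. It has at most $R$ stalls up to $j_0$ and fewer than $R$ afterwards. Thus every prime has at most $r$ stalls. $\square$

### 4.2 Keeping the volume

**Lemma 3** *For large $m$ there is an $m\times(m+r)$ 0/1 matrix $M$ that has rank $m$ modulo every prime and satisfies*
$$\sqrt{\det MM^T}\ge D(m)\,m^{-O(\log m)}.$$

*Proof.* Let $H$ be a $\pm1$ matrix of order $\nu=m+1$ with $|\det H|=2^mD(m)$, and put $B=H^{-1}$. We first bound the Frobenius norm of $B$.

Replacing row $i$ of $H$ by a sign vector $z$ multiplies the determinant by the inner product of $z$ with column $i$ of $B$. By maximality, each column of $B$ has absolute sum at most 1. The same holds for the rows. Hence $B$ has operator norm at most 1.

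The eigenvalues $\lambda_i$ of $HH^T/\nu$ are therefore at least $1/\nu$. They sum to $\nu$, so (3) gives
$$\sum_i(\lambda_i-1-\ln\lambda_i)=2\gamma(m).$$
All terms are nonnegative, and those with $\lambda_i<1/2$ exceed $0.19$. Consequently
$$\|B\|_F^2=\sum_i\frac1{\nu\lambda_i}\le2+11\gamma(m)=O(m^{0.53}).\tag{5}$$

Take $\varepsilon$ and $t$ from Lemma 2. Negate each entry of $H$ independently with probability $\varepsilon$. The result is $\tilde H=\rho H+E$, where $\rho=1-2\varepsilon$ and the entries of $E$ are independent with mean zero and variance $1-\rho^2$. Laplace expansion and Jacobi's identity for complementary minors give
$$\frac{\det\tilde H}{\rho^\nu\det H}=\sum_{|I|=|J|}\pm\rho^{-|I|}\det E_{I,J}\,\det B_{J,I},$$
in which the empty term is 1.

Distinct minors of $E$ are orthogonal random variables, and a minor of order $j$ has second moment $j!\,(1-\rho^2)^j$. The squared minors of $B$ of order $j$ sum to the $j$-th elementary symmetric function of the eigenvalues of $BB^T$, which is at most $\|B\|_F^{2j}/j!$. So the displayed ratio has mean 1 and, by (5), variance at most
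$$\sum_{j\ge1}\big((\rho^{-2}-1)\|B\|_F^2\big)^j=o(1).$$

Bring $\tilde H$ to the form $Q(G)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$|\det G|\ge\tfrac12\rho^\nu D(m)=D(m)m^{-O(1)}.$$
Each column of $G$ has length at most $\sqrt m$. On this event, the first $m-t$ columns therefore span a volume of at least $D(m)m^{-O(\log m)}$.

Let $M$ consist of these $m-t$ columns followed by $t+r$ independent uniform columns. Given the last row and column of $\tilde H$, the columns of $G$ are independent and $\varepsilon$-random. So Lemma 2 applies to $M$.

It remains to control the volume added by the uniform columns. Let $V\subset\mathbb R^m$ be a subspace of codimension $\ell\ge1$. Take a matrix $Z$ whose rows form a basis of $V^\perp$, normalized so that an $\ell\times\ell$ submatrix of largest absolute determinant is the identity. By Cramer's rule, all entries of $Z$ have magnitude at most 1.

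Once the coordinates of $x\in\{0,1\}^m$ outside that submatrix are fixed, at most one choice of the others gives $\|Zx\|_\infty<1/2$. Thus a uniform $x$ is at distance at least $1/(2\sqrt m)$ from $V$ with probability at least $1-2^{-\ell}$.

Apply this in turn to the first $t$ uniform columns, with $V$ the span of the preceding columns. With conditional probability at least $\prod_{\ell\ge1}(1-2^{-\ell})>1/4$, the first $m$ columns of $M$ have determinant of magnitude at least $D(m)m^{-O(\log m)}$. Since $1/4+0.9>1$, this and the conclusion of Lemma 2 hold together for some $M$. The Cauchy–Binet formula completes the proof. $\square$

### 4.3 Completing the basis

**Lemma 4** *Let $M$ be an $m\times\nu$ 0/1 matrix, with $5\le m<\nu$, that has rank $m$ modulo every prime. It can be extended to a square matrix of determinant $\pm1$ by adding integer rows of length at most $\nu$, in such a way that the inverse has an entry of magnitude at least $\sqrt{\det(MM^T)/\nu}$.*

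*Proof.* By the Smith normal form, the rows $a_1,\dots,a_m$ of $M$ are part of a basis of $\mathbb Z^\nu$. We add rows one at a time and keep this property.

Given $a_1,\dots,a_j$, let $\Lambda$ be the projection of $\mathbb Z^\nu$ onto the orthogonal complement of their span. It is a lattice of rank $\nu-j$, generated by vectors of length at most 1. Any integer vector that projects to a primitive vector of $\Lambda$ may serve as $a_{j+1}$.

Suppose $\nu-j\ge2$. Take a shortest nonzero $b_1\in\Lambda$, so that $\|b_1\|\le1$. The projection of $\Lambda$ orthogonally to $b_1$ is again a lattice generated by vectors of length at most 1. Lift a shortest nonzero vector of this projection to $b\in\Lambda$. By adding a multiple of $b_1$, arrange that the component of $b$ in the direction of $b_1$ has length between 1 and 2. Then $b$ is primitive, because its projection is, and $1\le\|b\|\le\sqrt5$. If $\nu-j=1$, take $b$ to be a generator of $\Lambda$, so that $\|b\|\le1$.

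Lift $b$ to $a_{j+1}\in\mathbb Z^\nu$. Subtract integer multiples of $a_j,\dots,a_1$, in that order, until its Gram–Schmidt coefficients have magnitude at most $1/2$ (cf. [2]). Every earlier Gram–Schmidt vector has squared length at most $\nu$, so
$$\|a_{j+1}\|^2\le5+\nu^2/4\le\nu^2.$$

The volume does not decrease before the last step. So $a_1,\dots,a_{\nu-1}$ span a volume of at least $\sqrt{\det MM^T}$. By Cramer's rule and the Cauchy–Binet formula, that volume is the length of the last column of the inverse. $\square$

The next lemma is the familiar device of writing coefficients in binary.

**Lemma 5** *Let $A$ be an integer matrix of order $\nu$ whose entries have magnitude less than $2^b$. Suppose all its columns outside a specified set of $g$ columns are 0/1. Then there is a 0/1 matrix $A'$ of order $\nu+3gb$ with $\det A'=\det A$. If $A$ is invertible, then $A^{-1}$ is a submatrix of $(A')^{-1}$.*

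*Proof.* View $A$ as a linear system. For the unknown $\xi$ of each specified column, write $p_0=\xi$. For $0\le i<b$, add unknowns $q_i,q_i',p_{i+1}$ and equations
$$q_i+p_i=0,\qquad q_i'+p_i=0,\qquad p_{i+1}+q_i+q_i'=0.$$
These force
$$p_i=2^i\xi,\qquad q_i=q_i'=-2^i\xi.\tag{6}$$
In the old equations, replace each multiple of $\xi$ by a sum of distinct $p_i$ or of distinct $q_i$, according to its sign. All coefficients are now 0 or 1. The new equations and unknowns form a unit triangular block whose Schur complement is $A$. Both claims follow. $\square$

**Proof of the Ill-conditioning Theorem.** By monotonicity of $D$ it suffices to treat large $s$. Apply Lemma 4 to the matrix of Lemma 3 and transpose the result. Then apply Lemma 5 with $g=r$ and $b=O(\log m)$. We obtain a 0/1 matrix of order $m+O(\log m)$ and determinant $\pm1$, with an inverse entry of magnitude at least $D(m)m^{-O(\log m)}$.

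Take $m=s+\lceil c_1\log s\rceil$. By (2), $D(m)\ge(s/8)^{(m-s)/2}D(s)$. For a large enough constant $c_1$, the entry has magnitude at least $D(s)$. $\square$

### 4.4 Fan-in, weights and determinants

We begin with the classical bound on weights. Let $f$ be a threshold function of $S$ inputs, and keep a maximal linearly independent set of $S'$ of them. The polyhedron
$$\Big\{w:\ f(x)\sum_iw_if_i(x)\ge1\text{ for all }x\Big\}$$
is nonempty and contains no line, so it has a vertex. This vertex solves $Hw=\mathbf 1$ for an invertible $\pm1$ matrix $H$ of order $S'$. Multiply it by $|\det H|/2^{S'-1}$. By Cramer's rule and (1), we get a realization of $f$ with
$$w_i\in\mathbb Z,\qquad|w_i|\le D(S-1).\tag{7}$$

We also need a rounding observation. Let $A$ be the matrix that the Ill-conditioning Theorem gives for $s$, and let $m$ now denote its order. Let $v$ be a column of $A^{-1}$ with $\|v\|_\infty\ge D(s)$. It is an integer vector.

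Walk from $0$ to $v$ by unit coordinate steps, moving coordinate $i$ at the times $1/|v_i|,2/|v_i|,\dots,1$ and breaking ties arbitrarily. Every point $x$ of the walk satisfies $\|x-\lambda v\|_\infty\le1$ for some $\lambda\in[0,1]$. Since $Av$ is a coordinate vector,
$$\|Ax\|_\infty\le m+1.\tag{8}$$
Let $b$ be the least integer with $2^b>m+1$.

**Proof of the Fan-in Theorem.** With the weights (7),
$$1\le2^{-n}f^T\sum_iw_if_i=\sum_iw_iC_{ff_i}\le D(S-1)\sum_i|C_{ff_i}|.$$
If only one correlation is nonzero, then $D(S-1)\ge2^{k-1}$, so $S\ge\sigma(k)+1$. In general $S\,D(S-1)\ge2^{k-1}$. This forces $S$ to be large, and then (2) gives $D(S+2)\ge S\,D(S-1)$. This proves part 1.

For part 2, take $s=\sigma(k)$, which is $O(k)$ by (2). For a point $x$ of the walk, apply Lemma 5 to the last column of
$$\begin{pmatrix}A&-Ax\\0&1\end{pmatrix}.$$
This is allowed by (8), and it gives an invertible 0/1 matrix $G$ of order $m+1+3b$. Let $z$ consist of $x$, the entry 1, and the values (6) of the new unknowns for $\xi=1$. Then $Gz=e_{m+1}$.

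Put $Q=Q(G)$ and $\mu=(z,-\mathbf 1^Tz)$. The matrix $Q$ is invertible, has order $S=m+2+3b\le\sigma(k)+O(\log k)$, and by (1) satisfies
$$Q\mu=2e_{m+1}.\tag{9}$$

Let $z^+$ and $z^-$ be the total magnitudes of the positive and of the negative entries of $z$. Then $\|\mu\|_1=2\max(z^+,z^-)$. Along the walk only the part $x$ of $z$ changes, so the integer $\max(z^+,z^-)$ changes by at most 1 per step. At $x=0$ it is less than $2^{b+1}\le4(m+1)$, which is less than $2^{k-1}$ for large $k$. At $x=v$ it is at least $D(s)\ge2^{k-1}$. We may therefore choose $x$ so that $\|\mu\|_1=2^k$.

Partition $\{-1,1\}^n$ into classes $X_1,\dots,X_S$, possibly empty, with $|X_j|=2^{n-k}|\mu_j|$. Choose signs $\tau_j$ with $\mu_j=\tau_j|\mu_j|$, and define
$$f_i=\tau_jQ_{ij}f\quad\text{on }X_j.$$
Then $C_{ff_i}=2^{-k}(Q\mu)_i$. By (9), one correlation equals $2^{-(k-1)}$ and the rest vanish. Finally, let $w$ solve $Q^Tw=\tau$. On every class, $\sum_iw_if_i=\tau_j^2f=f$. Reordering the inputs completes the proof. $\square$

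**Proof of Corollary 1.** The upper bound is (7). For the lower bound we may assume $S$ is large, and we use the reduction of [1, 8].

Choose $s=S-O(\log S)$ so that $A$ has order at most $S-1$, and pad $A$ with an identity block to order $S-1$. By (1), the inverse of $Q=Q(A)$ has an entry of magnitude at least $D(s)/2$, say in row $i$. Choose signs $\tau_j$ with $\tau_j(Q^{-1})_{ij}\ge0$. Perturb the weight vector $Q^{-1}\tau$ slightly, so that its weighted sum vanishes nowhere on $\{-1,1\}^S$. The resulting threshold function takes the value $\tau_j$ at row $j$ of $Q$.

Any integer weights $w$ for this function satisfy $\tau_j(Qw)_j\ge1$. Hence, by (2),
$$w_i=\sum_j(Q^{-1})_{ij}(Qw)_j\ge\sum_j|(Q^{-1})_{ij}|\ge\frac{D(s)}2\ge D(S-1)\,S^{-O(\log S)}.$$
The estimates for $\log W(S)$ follow from (3), in which $\gamma(S-1)=0$ when a Hadamard matrix of order $S$ exists. $\square$

**Proof of Corollary 2.** Choose $i$ with $|v_i|\ge D(s)$. For any integer $0\le a\le D(s)$, some point $x$ of the walk has $|x_i|=a$. Then
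$$\det\begin{pmatrix}A&Ax\\e_i^T&0\end{pmatrix}=-x_i\det A=\pm a.$$
By (8) and Lemma 5, this is the determinant of a 0/1 matrix of order at most $s+O(\log s)$. Exchanging two rows gives the other sign, and padding with an identity block gives every larger order.

For a prescribed large order $s'$, take $s=s'-O(\log s')$ and use the upper bound in (2). Small orders are covered by increasing $c_0$. $\square$

## 5 Concluding Remarks

With no assumption on the inputs or the weights, the method of correlations yields $S\,D(S-1)\ge1/\hat C$. We have shown that this bound is accurate to within $O(\log S)$ inputs, even when all correlations but one must vanish. The same construction ties the largest threshold weight, the largest inverse entry and the first missing determinant to $D$, each within a quasi-polynomial factor. Better lower bounds on maximal determinants would therefore sharpen all of our explicit estimates.

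We do not know whether the additive $O(\log s)$ in the Ill-conditioning Theorem can be replaced by a constant. If it can, the largest threshold weight is within a polynomial factor of the maximal determinant.

## References

[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79:133–160, 1997.

[2] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6:1–13, 1986.

[3] R. C. Baker, G. Harman, and J. Pintz. The difference between consecutive primes, II. *Proc. London Math. Soc.*, 83:532–562, 2001.

[4] R. P. Brent, J. H. Osborn, and W. D. Smith. Probabilistic lower bounds on maximal determinants of binary matrices. *Australas. J. Combin.*, 66:350–364, 2016.

[5] R. L. Graham and N. J. A. Sloane. Anti-Hadamard matrices. *Linear Algebra Appl.*, 62:113–137, 1984.

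[6] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *J. Comput. System Sci.*, 46:129–154, 1993.

[7] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8:197–211, 1977.

[8] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7:484–492, 1994.

[9] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *J. Franklin Inst.*, 271:376–418, 1961.

[10] H. H. Nguyen and E. Paquette. Surjectivity of near-square random matrices. *Combin. Probab. Comput.*, 29:267–292, 2020.

[11] H. H. Nguyen and M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Invent. Math.*, 228:1–76, 2022.

[12] R. E. A. C. Paley. On orthogonal matrices. *J. Math. and Phys.*, 12:311–320, 1933.

[13] V. P. Roychowdhury, K. Y. Siu, A. Orlitsky, and T. Kailath. On the circuit complexity of neural networks. In *Advances in Neural Information Processing Systems 3*, pages 953–959, 1991.

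[14] R. Shah. Determinants of binary matrices achieve every integral value in $\Omega(2^n/n)$. *Linear Algebra Appl.*, 645:229–236, 2022.

[15] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58:197–208, 1976.
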